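\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bR{\mathbb{R}}
\def\bC{\mathbb{C}}
\def\bZ{\mathbb{Z}}
\def\M{\mathcal{M}}
\def\N{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\cE{\mathcal{E}}
\def\B{\mathcal{B}}
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\ffi{\varphi}
\def\tr{\mathrm{tr}}
\def\Tr{\mathrm{Tr}\,}

\begin{document}

\centerline{\LARGE A fourth-power law for the martingales}
\medskip
\centerline{\LARGE of quantum R\'enyi divergences}
\medskip
\centerline{\LARGE in operator algebras}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
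\end{center}

\begin{abstract}
The martingale convergence theorem of Hiai and Mosonyi for the sandwiched R\'enyi
divergences uses the generalized conditional expectations $\cE_k$ of a faithful normal state
$\sigma$, each of which contracts the weighted $L^\alpha$-norms. We find the exact order of the
loss incurred when this contraction is improved to a maximal inequality, that is, when all the
recovered states $\rho\circ\cE_k$ are to be dominated by one functional. We construct
finite-dimensional examples in which $\rho$ and $\sigma$ commute,
$D_{\max}(\rho\|\sigma)\le L$, and every dominating functional has mass at least $cL^4$. For
state-preserving conditional expectations a mass of order $L^2$ always suffices. The constant in
Doob's inequality therefore grows at least like $(\alpha-1)^{-4}$ as $\alpha\searrow1$, in place
of the order $(\alpha-1)^{-2}$ of Junge and Xu.

We prove matching upper bounds for every monotone sequence of von Neumann subalgebras, and
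for every chain of channels along which $\sigma$ remains faithful. We deduce that four is the
critical moment of the log-likelihood ratio: any higher moment guarantees a dominating
functional, and all the lower moments together do not. For $n$ copies of two distinct states on a
matrix algebra, with $\sigma$ faithful, the mass required in the worst case over chains of
channels has order exactly $n^4$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{Sec-1}

The sandwiched R\'enyi divergences $D_\alpha^*$ with $\alpha>1$ determine the strong converse
exponent of discriminating two finite-dimensional quantum states \cite{MO}. Hiai and Mosonyi
\cite{HM} carried this result over to injective von Neumann algebras, and Junge and LaRacuente
\cite{JL} have since removed injectivity. The passage from matrices to operator algebras in
\cite{HM} is made by a martingale convergence theorem \cite[Theorem 3.1]{HM}: along an
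increasing family of subalgebras generating the whole algebra, the divergences of the restrictions
of $\rho$ and $\sigma$ tend to $D_\alpha^*(\rho\|\sigma)$. We ask how far the martingale theory
behind this theorem can be strengthened.

The approximating subalgebras are in general not invariant under the modular group of $\sigma$,
so they admit no $\sigma$-preserving conditional expectations \cite{Ta}. The proof in \cite{HM}
works instead with the generalized conditional expectations $\cE_k$ of Accardi and Cecchini
\cite{AC}. The state $\rho\circ\cE_k$ is what the Petz map recovers from the restriction of $\rho$
to the $k$th subalgebra. Two properties are used: $\cE_k$ converges to the identity \cite{HT1}
(see also \cite{HT2,AL}), and each single $\cE_k$ contracts the weighted norm
$\|\cdot\|_{\alpha,\sigma}$ that defines $D_\alpha^*$ \cite[Lemma 3.3]{HM}. In probability theory
the second property has a much stronger form, Doob's inequality. It provides one functional
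$\omega$ with
\begin{align}\label{F-1.1}
\rho\circ\cE_k\le\omega\quad\mbox{for all $k$},\qquad
\|\omega\|_{\alpha,\sigma}\le K\|\rho\|_{\alpha,\sigma},
\end{align}
where $K=\alpha/(\alpha-1)$. The mass of such an $\omega$ has a meaning in state discrimination:
it bounds the number of recovered states that one measurement can tell apart.

For $\sigma$-preserving conditional expectations, \eqref{F-1.1} is Junge's noncommutative Doob
inequality \cite{Ju}. Junge and Xu \cite{JX} showed that its best constant has order
$(\alpha-1)^{-2}$ as $\alpha\searrow1$, and Hu \cite{Hu} showed in the tracial case that
$L\log^2L$ is the optimal logarithmic condition for an integrable majorant. Passing from traces to
general states does not change the order of the constant \cite{HJX}. Nor does passing to
factorizable Markov maps, since Anantharaman-Delaroche's dilation \cite{AD} reduces them to
conditional expectations. All these results assume compatibility with the modular group.

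We show that without this compatibility the exponent is four. Our main result, Theorem
\ref{T-3.1}, is a finite-dimensional example in which every majorant of the recovered states has
mass at least $cD_{\max}(\rho\|\sigma)^4$. The pair of states is as simple as it can be: $\rho$ is
$\sigma$ conditioned on a central projection. By Corollary \ref{C-3.3}, inequality \eqref{F-1.1}
requires $K\ge c(\alpha/(\alpha-1))^4$. Theorem \ref{T-4.1} shows that both bounds are optimal up
to absolute constants. It covers every monotone sequence of subalgebras of a von Neumann algebra
with a faithful normal state, and every chain of channels along which that state stays faithful.

In Theorem \ref{T-4.4} we find that the critical moment of the log-likelihood ratio is the fourth.
In particular, finite relative entropy and finite relative entropy variance do not ensure a
majorant, even for finite-dimensional subalgebras increasing to an injective algebra, which is the
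setting of \cite{HM}. Theorem \ref{T-4.6} shows that the fourth power is not special to one pair.
If chains of channels are allowed, it occurs for the tensor powers of any two distinct states,
provided that $D_\alpha^*(\rho\|\sigma)<+\infty$ for some $\alpha>1$ and that $\sigma$ is faithful
with non-trivial centralizer.

Two of the four logarithms in the example come from the triangular truncation of the Hilbert
matrix \cite{KP}, which is also the source of the lower bound in \cite{JX}. The other two come
from an increasing curve of $d\times d$ matrices that moves at a constant relative speed, in one
fixed direction, for a time of order $d^2$, while its trace is only exponential in $d$. This curve
is related to a bound of Xie, Wang, Wu and Li \cite{XWWL} from the analysis of adaptive optimizers.
For increasing matrices $S_k$ they bound $\|\sum_kS_k^{-1/2}(S_k-S_{k-1})S_k^{-1/2}\|$ by a
product of two logarithms, one of which pays for comparing the summands with the increments of
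$\log S_k$. A comparison of this kind also costs one logarithm in our upper bound.

There are three appendices. Appendix \ref{Sec-A} recalls Haagerup's reduction theorem, Appendix
\ref{Sec-B} gives two estimates for analytic functions, and Appendix \ref{Sec-C} contains the
interpolation argument needed for Theorem \ref{T-4.1}.

\section{Sandwiched R\'enyi divergences and recovered states}\label{Sec-2}

This section fixes the notation; see \cite{Hi,HM} for details. Logarithms are natural. The
letters $c,C$ denote positive absolute constants that may change from line to line. For
$p\in(1,+\infty)$ we write $p':=p/(p-1)$.

Let $\M$ be a von Neumann algebra with a faithful normal state $\sigma$. Subalgebras always
contain the unit. For $\psi\in\M_*$ let $h_\psi$ be its density in Haagerup's space $L^1(\M)$.
Kosaki's norm \cite{Ko} is
\[
\|\psi\|_{p,\sigma}:=\|\xi\|_p\quad\mbox{if}\quad
h_\psi=h_\sigma^{1/2p'}\xi h_\sigma^{1/2p'},\quad\xi\in L^p(\M),
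\]
and $\|\psi\|_{p,\sigma}:=+\infty$ if there is no such $\xi$. For a normal state $\rho$ and
$\alpha\in(1,+\infty)$, the \emph{sandwiched R\'enyi divergence} \cite{BST,Je} is
\[
D_\alpha^*(\rho\|\sigma):=\alpha'\log\|\rho\|_{\alpha,\sigma}.
\]
It is additive under tensor products and increasing in $\alpha$. It lies between the relative
entropy $D(\rho\|\sigma)$ and $D_{\max}(\rho\|\sigma):=\log\inf\{\lambda:\rho\le\lambda\sigma\}$.

For $x,y\in\M$ let $\sigma[x]$ be the functional with density $h_\sigma^{1/2}xh_\sigma^{1/2}$,
and put
\[
\<x,y\>_\sigma:=\sigma[x^*](y),\qquad
|x|_{p,\sigma}:=\|\sigma[x]\|_{p,\sigma}=\|h_\sigma^{1/2p}xh_\sigma^{1/2p}\|_p.
\]
The functionals $\psi$ with $0\le\psi\le\lambda\sigma$ are exactly the $\sigma[x]$ with
$0\le x\le\lambda$. The cone $h_\sigma^{1/2p}\M_+h_\sigma^{1/2p}$ is dense in $L^p(\M)_+$; see
\cite[Lemma 2.1]{AD}. For $\omega\in\M_*^+$ and $x\in\M_+$, H\"older's inequality and
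interpolation give
\begin{align}\label{F-2.1}
\omega(x)\le\|\omega\|_{p,\sigma}|x|_{p',\sigma},\qquad
|x|_{p,\sigma}\le\|x\|^{1/p'}\sigma(x)^{1/p}.
\end{align}
In particular, $\omega(1)\le\|\omega\|_{p,\sigma}$.

A \emph{channel} is a normal unital completely positive map $\Phi:\N\to\M$. Suppose that
$\sigma\circ\Phi$ is faithful. Then $\|\psi\circ\Phi\|_{p,\sigma\circ\Phi}\le\|\psi\|_{p,\sigma}$
for $\psi\in\M_*$ \cite{Je}. Moreover \cite{AC}, there is a unique channel
$\Phi^\sharp:\M\to\N$, the \emph{Petz map}, such that
\begin{align}\label{F-2.2}
\sigma[x]\circ\Phi=(\sigma\circ\Phi)[\Phi^\sharp(x)],\qquad x\in\M.
\end{align}
Thus $\Phi$ and $\Phi^\sharp$ are mutually adjoint contractions for the inner products above, and
$\sigma\circ\Phi\circ\Phi^\sharp=\sigma$. When $\Phi$ is the inclusion of a subalgebra,
$\Phi^\sharp$ is the \emph{generalized conditional expectation} into it.

\begin{definition}\label{D-2.1}\rm
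A \emph{recovery sequence} of $\rho\in\M_*^+$ is a finite or infinite sequence $(\rho^{(k)})$ of
one of the following two kinds.
\begin{itemize}
\item[(a)] $\rho^{(k)}=\rho\circ\cE_k$, where the $\cE_k$ are the generalized conditional
expectations of an increasing or decreasing sequence of von Neumann subalgebras of $\M$.
\item[(b)] $\rho^{(k)}=\rho\circ\Psi_k\circ\Psi_k^\sharp$ with
$\Psi_k=\Phi_1\circ\dots\circ\Phi_k$, where $\Phi_k:\M_k\to\M_{k-1}$ are channels, $\M_0=\M$,
and every $\sigma\circ\Psi_k$ is faithful. We call $(\Phi_k)$ a \emph{chain}.
\end{itemize}
A \emph{majorant} is an $\omega\in\M_*^+$ with $\omega\ge\rho^{(k)}$ for all $k$. We set
\[
W(\rho\|\sigma):=\sup_{(\rho^{(k)})}\,\inf\{\omega(1):\mbox{$\omega$ is a majorant of
$(\rho^{(k)})$}\},
\]
where $\inf\emptyset=+\infty$. Let $K_\alpha$ be the infimum of the constants $K$ such that, for
all $\M,\sigma,\rho$ with $\|\rho\|_{\alpha,\sigma}<+\infty$, every recovery sequence has a
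majorant with $\|\omega\|_{\alpha,\sigma}\le K\|\rho\|_{\alpha,\sigma}$.
\end{definition}

A finite sequence of kind (a), listed in decreasing order, is of kind (b). If $a_k\in\M_+$ and
$\sum_ka_k\le1$, then every majorant satisfies
\begin{align}\label{F-2.3}
\sum_k\rho^{(k)}(a_k)\le\omega(1).
\end{align}
For $m$ states on a finite-dimensional algebra the optimal values of the two sides agree
\cite{YKL}. Their common value is $m$ times the best probability of identifying a uniformly
chosen index $k$.

\begin{remark}\label{R-2.2}\rm
Let $\rho$ be a state with $D_{\max}(\rho\|\sigma)\le L$, where $L\ge2$. Taking $\alpha'=L$ gives
$\|\rho\|_{\alpha,\sigma}\le e$. Hence Doob's inequality yields a majorant of mass $O(L)$ for
subalgebras of a commutative algebra. Junge's inequality, with its constant $O(\alpha'^2)$
\cite{Ju,JX,HJX}, yields mass $O(L^2)$ for $\sigma$-preserving conditional expectations.
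\end{remark}

\section{The finite-dimensional lower bound}\label{Sec-3}

The following example is our main result.

\begin{theorem}\label{T-3.1}
There are absolute constants $c>0$ and $d_0$ with the following property. For every integer
$d\ge d_0$ there exist a finite-dimensional von Neumann algebra $\M$, a faithful state $\sigma$, a
central projection $z_0$, subalgebras $\M\supseteq\M_1\supseteq\dots\supseteq\M_m$ and
$a_1,\dots,a_m\in\M_+$ with $\sum_ka_k\le1-z_0$, such that the state
$\rho:=\sigma(z_0\,\cdot\,)/\sigma(z_0)$ satisfies
\begin{align}\label{F-3.1}
2d\le D(\rho\|\sigma)=D_{\max}(\rho\|\sigma)\le3d,\qquad
\sum_{k=1}^m\rho(\cE_k(a_k))\ge cd^4.
\end{align}
Moreover, $\sigma(a_k)\ge e^{-4d}$ whenever $a_k\ne0$.
\end{theorem}

The proof rests on the next lemma. For positive numbers in place of matrices, each occurrence of
\eqref{F-3.2} would force growth by a fixed factor, so only $O(d)$ occurrences would be possible.

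\begin{lemma}\label{L-3.2}
Let $d\ge36$, $R:=\lfloor d^2/1280\rfloor$ and $c_0:=1/8000$. There are a unit vector
$\xi\in\bC^d$ and $d\times d$ matrices $1\le S_0\le S_1\le\dots\le S_{2R}$ with
$4^d\le\Tr S_{2R}\le6^d$ such that
\begin{align}\label{F-3.2}
\bigl\|(S_{2r-1}-S_{2r-2})^{1/2}\bigl(S_{2r-1}^{-1/2}-S_{2r}^{-1/2}\bigr)\xi\bigr\|\ge c_0,
\qquad r=1,\dots,R.
\end{align}
\end{lemma}

\begin{proof}
{\it Step 1.}\enspace
Let $Y:=\mathrm{diag}(2,2^2,\dots,2^d)$ and $w:=d^{-1/2}(1,\dots,1)$. Put $\kappa(0):=0$ and
$\kappa(l):=(2^l-2^{-l})^{-1}$ for $l\in\bZ\setminus\{0\}$. The matrix
$\Omega_{ij}:=\kappa(j-i)/d$ is real and antisymmetric. The commutator $[\Omega,Y^2]$ has zero
diagonal and off-diagonal entries $2^{i+j}/d$, so that
\[
d^{-1}Y^2+[\Omega,Y^2]=Yww^*Y.
\]
Define
\[
S(t):=e^{t/d}e^{t\Omega}Y^2e^{-t\Omega},\qquad v(t):=e^{t/2d}e^{t\Omega}Yw.
\]
Then $S'(t)=v(t)v(t)^*\ge0$. Let $\delta:=1/100$ and $S_i:=S(i\delta)$. Since
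$\Tr S(t)=e^{t/d}\sum_{i=1}^d4^i$ and $2R\delta/d\le d/64000$, the bounds on $\Tr S_{2R}$ hold.

{\it Step 2.}\enspace
Let $\xi_i:=\sqrt{2/(d+1)}\,\sin(\pi i/(d+1))$ for $1\le i\le d$, and extend $\xi$ by zero to
$\bZ$. Then $\|\xi\|=1$ and
\[
\sum_{i\in\bZ}(\xi_{i+1}-\xi_i)^2=4\sin^2\frac{\pi}{2(d+1)}\le\frac{\pi^2}{d^2}.
\]
As $\kappa$ is odd, $(\Omega\xi)_i=d^{-1}\sum_{l\in\bZ}\kappa(l)(\xi_{i+l}-\xi_i)$ for
$1\le i\le d$. Also $\sum_l|l\kappa(l)|\le\frac83\sum_{l\ge1}l2^{-l}=\frac{16}3$. Therefore
$\|\Omega\xi\|\le20/d^2$, and
\begin{align}\label{F-3.3}
\|e^{-t\Omega}\xi-\xi\|\le\delta/32,\qquad0\le t\le2R\delta.
\end{align}
Furthermore, $\sum_i\xi_i\ge\sum_i\xi_i^2/\max_i\xi_i\ge\sqrt{(d+1)/2}$, so
$\<w,\xi\>\ge1/\sqrt2$.

{\it Step 3.}\enspace
Put $A:=\frac1{2d}-Y\Omega Y^{-1}$. From
$S(t)^{-1/2}=e^{-t/2d}e^{t\Omega}Y^{-1}e^{-t\Omega}$ we obtain
\begin{align}\label{F-3.4}
\<v(t),S(t+s)^{-1/2}\xi\>=\<w,e^{-sA}e^{-(t+s)\Omega}\xi\>.
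\end{align}
The entries of $A$ are $A_{ii}=1/(2d)$ and $A_{ij}=d^{-1}(1-4^{j-i})^{-1}$ for $i\ne j$. Hence
$\|A\|\le4/3$ and $A+A^*=ww^*$. In particular, $\|e^{-sA}\|\le1$ for $s\ge0$. The reflection
$i\mapsto d+1-i$ fixes $w$ and $\xi$ and conjugates $A$ to $A^*$. Consequently,
\[
\<w,A\xi\>=\tfrac12\<w,(A+A^*)\xi\>=\tfrac12\<w,\xi\>\ge\tfrac13.
\]
The real function $f(s):=\<w,e^{-sA}\xi\>$ therefore satisfies
$f'(s)\le-\frac13+s\|A\|^2\le-\frac14$ on $[0,2\delta]$.

Let $t_r:=(2r-1)\delta$ and $s\in[0,\delta]$. By \eqref{F-3.3} and \eqref{F-3.4},
\[
\bigl\<v(t_r-s),\bigl(S_{2r-1}^{-1/2}-S_{2r}^{-1/2}\bigr)\xi\bigr\>
\ge f(s)-f(s+\delta)-\frac\delta{16}\ge\frac\delta8.
\]
Since $S_{2r-1}-S_{2r-2}=\int_0^\delta v(t_r-s)v(t_r-s)^*\,ds$, the square of the left-hand side
of \eqref{F-3.2} is at least $\delta^3/64=c_0^2$.
\end{proof}

We now take $2^d$ copies of these matrices. The odd steps are made on all copies at once, and the
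even steps on one copy after another.

\begin{proof}[Proof of Theorem \ref{T-3.1}]
Let $d\ge d_0:=16/c_0$ and $N:=2^d$. Take $R,\xi,S_i$ from Lemma \ref{L-3.2} and write
$b_r:=S_{2r-1}-S_{2r-2}$.

{\it Step 1.}\enspace
In $\bC^N$ let $\eta:=N^{-1/2}(1,\dots,1)$, and let $P_j$ be the projection onto the first $j$
coordinates. Define $u_1,\dots,u_N\in\bC^N$ by $u_j(j):=0$ and $u_j(i):=1/(\pi(j-i))$ for
$i\ne j$. Hilbert's inequality says that $\sum_ju_ju_j^*\le1$. The numbers
$\theta_j:=\<u_j,P_j\eta\>$ satisfy $\theta_j\ge N^{-1/2}\pi^{-1}\log j$. Summing over $j>N/2$ gives
\begin{align}\label{F-3.5}
\Bigl(\sum_j\theta_j^2\Bigr)^{1/2}\ge\frac{\log(N/2)}{\sqrt2\,\pi}\ge\frac d8,
\qquad\mbox{while}\qquad\sum_j|\<u_j,\eta\>|^2\le1.
\end{align}

{\it Step 2.}\enspace
We list positive operators $B_0,\dots,B_m$ on $\bC^d\otimes\bC^N$. Let $\zeta:=\xi\otimes\eta$,
$B_0:=\zeta\zeta^*$ and $B_1:=S_0\otimes1-B_0$. Then, for $r=1,\dots,R$ in turn, append
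\[
b_r\otimes1,\qquad\mbox{followed by}\qquad(S_{2r}-S_{2r-1})\otimes(P_j-P_{j-1}),\quad j=1,\dots,N.
\]
Denote their positions in the list by $l(r)$ and $k(r,j)$, respectively. The partial sums
$F_k:=B_0+\dots+B_k$ satisfy
\begin{align}\label{F-3.6}
F_{k(r,j)}=S_{2r}\otimes P_j+S_{2r-1}\otimes(1-P_j).
\end{align}

For $\eps>0$ put $B_{l,\eps}:=B_l+\eps1$ and $F_{k,\eps}:=\sum_{l\le k}B_{l,\eps}$. Define
\[
\M:=\bigoplus_{l=0}^m\B(\bC^d\otimes\bC^N),\qquad
\sigma(x):=\frac{\sum_l\Tr B_{l,\eps}x_l}{\Tr F_{m,\eps}},\qquad
\M_k:=\{x\in\M:x_0=\dots=x_k\}.
\]
Let $z_0$ be the unit of the summand $l=0$. Both divergences in \eqref{F-3.1} equal
$-\log\sigma(z_0)$. As $\eps\searrow0$ this tends to $\log(N\,\Tr S_{2R})$, which lies in
$[d\log8,d\log12]\subset(2d,3d)$. By \eqref{F-2.2}, the components $0,\dots,k$ of $\cE_k(x)$ are
all equal to
\begin{align}\label{F-3.7}
F_{k,\eps}^{-1/2}\Bigl(\sum_{l\le k}B_{l,\eps}^{1/2}x_lB_{l,\eps}^{1/2}\Bigr)F_{k,\eps}^{-1/2}.
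\end{align}

{\it Step 3.}\enspace
Let $a_{k(r,j)}$ be $1\otimes u_ju_j^*$ in the summand $l(r)$ and zero in the other summands. Put
$a_k:=0$ for the remaining $k$. Then $\sum_ka_k\le1-z_0$. Write
\[
x_r:=b_r^{1/2}S_{2r-1}^{-1/2}\xi,\qquad y_r:=b_r^{1/2}S_{2r}^{-1/2}\xi,
\]
so that $\|x_r\|\le1$ and $\|y_r-x_r\|\ge c_0$. For $k=k(r,j)$, formulas \eqref{F-3.6} and
\eqref{F-3.7} give
\[
\lim_{\eps\searrow0}\rho(\cE_k(a_k))
=\bigl\<F_k^{-1/2}\zeta,(b_r\otimes u_ju_j^*)F_k^{-1/2}\zeta\bigr\>
=\bigl\|\<u_j,\eta\>x_r+\theta_j(y_r-x_r)\bigr\|^2.
\]
By \eqref{F-3.5} and the triangle inequality, the sum of these limits over $j$ is at least
$(c_0d/8-1)^2\ge(c_0d/16)^2$. There are $R\ge d^2/2560$ values of $r$. Hence \eqref{F-3.1} holds
for all small $\eps$.

Finally, \eqref{F-3.2} implies $\Tr b_r\ge c_0^2$, and $\|u_j\|^2\ge\pi^{-2}$. For small $\eps$ we
have $\Tr F_{m,\eps}\le e^{3d}$, so $\sigma(a_{k(r,j)})\ge c_0^2\pi^{-2}e^{-3d}\ge e^{-4d}$.
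\end{proof}

\begin{corollary}\label{C-3.3}
For every $\alpha\in(1,+\infty)$ we have $K_\alpha\ge c\,\alpha'^4$. This remains true if $K_\alpha$
is defined using only subalgebras of finite-dimensional algebras and commuting states.
\end{corollary}

\begin{proof}
Apply Theorem \ref{T-3.1} with $d:=\max\{d_0,\lceil\alpha'\rceil\}$. Then
$\|\rho\|_{\alpha,\sigma}\le e^{3d/\alpha'}\le C$. By \eqref{F-2.3}, every majorant has
$\|\omega\|_{\alpha,\sigma}\ge\omega(1)\ge cd^4$.
\end{proof}

\section{The von Neumann algebra case}\label{Sec-4}

\subsection{Optimality of the fourth power}\label{Sec-4.1}

The next theorem shows that the order in Theorem \ref{T-3.1} cannot be increased, even with
infinite-dimensional algebras or with channels.

\begin{theorem}\label{T-4.1}
For every $\alpha\in(1,+\infty)$,
\begin{align}\label{F-4.1}
c\Bigl(\frac\alpha{\alpha-1}\Bigr)^4\le K_\alpha\le C\Bigl(\frac\alpha{\alpha-1}\Bigr)^4.
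\end{align}
For all normal states $\rho,\sigma$ on a von Neumann algebra, with $\sigma$ faithful,
\begin{align}\label{F-4.2}
W(\rho\|\sigma)\le C\Bigl(\frac\alpha{\alpha-1}+D_\alpha^*(\rho\|\sigma)\Bigr)^4.
\end{align}
For $L\ge1$, the supremum of $W(\rho\|\sigma)$ over all such pairs with
$D_{\max}(\rho\|\sigma)\le L$ lies between $cL^4$ and $CL^4$.
\end{theorem}

We first treat the case of bounded densities. Let $\N_0,\dots,\N_m$ be von Neumann algebras with
faithful normal finite traces, all denoted by $\tau$. Let $T_k$ be the predual of a channel
$\Phi_k:\N_k\to\N_{k-1}$, acting on densities, and put $T_{[k]}:=T_k\circ\dots\circ T_1$. In the
next two propositions $\rho$ and $\sigma$ stand for densities, which need not be normalized. We
assume that $\sigma_0:=\sigma$ and all $\sigma_k:=T_{[k]}(\sigma)$ are positive, bounded and
invertible. Then $T_k$ maps $\N_{k-1}$ into $\N_k$. For $\rho,b_1,\dots,b_m\in(\N_0)_+$ set
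\begin{align}\label{F-4.3}
b:=\sum_{k=1}^mb_k,\qquad
G:=\sum_{k=1}^m\tau\bigl(\sigma_k^{-1/2}T_{[k]}(\rho)\sigma_k^{-1/2}\,T_{[k]}(b_k)\bigr).
\end{align}

\begin{proposition}\label{P-4.2}
Suppose that $\rho\le A\sigma$, $b\le B\sigma$, $\tau(\rho)\le\mu$ and $\tau(b)\le\nu$, where
$A,B,\mu,\nu>0$. Then
\[
G\le A\nu\qquad\mbox{and}\qquad G\le CB\mu\Bigl(1+\log_+\frac{A\nu}{B\mu}\Bigr)^4.
\]
\end{proposition}

\begin{proof}
By homogeneity we take $A=B=1$. Put
\[
\rho_k:=T_{[k]}(\rho),\quad\beta_k:=T_{[k]}(b_k),\quad
u_k:=T_{[k]}(b_1+\dots+b_k),\quad v_k:=T_k(u_{k-1})=u_k-\beta_k,
\]
with $\rho_0:=\rho$ and $u_0:=0$. Then $\rho_k\le\sigma_k$, $0\le v_k\le u_k\le\sigma_k$ and
$\sum_k\tau(\beta_k)\le\nu$. This gives $G\le\nu$. For the second bound we may thus assume that
$L:=\log(\nu/\mu)\ge1$. Put $\eps:=e^{-L}$.

Write $\mathcal{L}_X(Y):=\int_0^\infty(X+s)^{-1}Y(X+s)^{-1}\,ds$, which for positive invertible
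$X$ is the derivative of the logarithm at $X$. The function
\[
g(\zeta):=\sum_k\int_0^1\tau\bigl(\beta_k\,
\mathcal{L}_{\sigma_k+\zeta(v_k+t\beta_k)}(\rho_k)\bigr)\,dt
\]
is holomorphic in $|\zeta|<1$. We estimate $g$ on $(0,1)$, then at $0$, and then compare $g(0)$
with $G$.

{\it Step 1.}\enspace
Let $0<\zeta<1$. Put $H_k:=\log(\sigma_k+\zeta u_k)-\log(\sigma_k+\zeta v_k)$. Then $H_k\ge0$ by
operator monotonicity, and $\zeta g(\zeta)=\sum_k\tau(\rho_kH_k)$. The relative entropy
$\mathcal{D}(x,y):=\tau(x\log x-x\log y-x+y)$ is non-negative and decreases under $T_k$. Hence the
numbers $f_k:=\mathcal{D}(\rho_k+\eps\sigma_k,\eps(\sigma_k+\zeta u_k))$ satisfy
\begin{align*}
f_{k-1}-f_k&\ge\mathcal{D}(\rho_k+\eps\sigma_k,\eps(\sigma_k+\zeta v_k))-f_k\\
&=\tau((\rho_k+\eps\sigma_k)H_k)-\eps\zeta\tau(\beta_k)\ge\tau(\rho_kH_k)-\eps\tau(\beta_k).
\end{align*}
Since $\rho\le\sigma$,
\[
f_0=\int_0^1\tau\bigl(\rho\,[\log(t\rho+\eps\sigma)-\log(\eps\sigma)]\bigr)\,dt
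\le\mu\log(1+1/\eps).
\]
Summing over $k$ and using $f_m\ge0$ and $\eps\nu=\mu$, we get
\begin{align}\label{F-4.4}
0\le\zeta g(\zeta)\le3\mu L,\qquad0<\zeta<1.
\end{align}

{\it Step 2.}\enspace
Fix $k$ and $t$. Write $\rho_k=\sigma_k^{1/2}X\sigma_k^{1/2}$ and
$w:=v_k+t\beta_k=\sigma_k^{1/2}V\sigma_k^{1/2}$ with contractions $X,V$. Put
$c_s:=\sigma_k^{1/2}(\sigma_k+s)^{-1}$ and $\theta_s:=\sigma_k(\sigma_k+s)^{-1}$. The identities
\[
(\sigma_k+s+\zeta w)c_s=\sigma_k^{1/2}(1+\zeta V\theta_s),\qquad
c_s(\sigma_k+s+\zeta w)=(1+\zeta\theta_sV)\sigma_k^{1/2}
\]
show that
\[
\mathcal{L}_{\sigma_k+\zeta w}(\rho_k)
=\int_0^\infty c_s(1+\zeta V\theta_s)^{-1}X(1+\zeta\theta_sV)^{-1}c_s\,ds.
\]
As $\int_0^\infty c_s^2\,ds=1$, this operator has norm at most $(1-|\zeta|)^{-2}$. Thus
$|g(\zeta)|\le4\nu=4\mu e^L$ for $|\zeta|\le1/2$. By \eqref{F-4.4} and Lemma \ref{L-B.1}\,(i),
\begin{align}\label{F-4.5}
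g(0)\le C\mu L^3.
\end{align}

{\it Step 3.}\enspace
Consider the entire function
\[
\gamma(z):=\sum_k\tau\bigl(\beta_k\,\sigma_k^{-1/2+iz}\rho_k\sigma_k^{-1/2-iz}\bigr).
\]
We claim that
\begin{align}\label{F-4.6}
|\gamma(z)|\le C\sqrt{\mu\nu}\le C\mu e^L,\qquad|z|\le1/8.
\end{align}
Fix $s>0$. The map $J_k(Y):=\sigma_kY+sY\sigma_k$ is positive and invertible on $L^2(\N_k,\tau)$,
and $J_k^{-1}(Y)=\int_0^\infty e^{-t\sigma_k}Ye^{-st\sigma_k}\,dt$. Since
$\int_0^\infty\sigma_ke^{-2st\sigma_k}\,dt=1/(2s)$, the Cauchy--Schwarz inequality gives
\begin{align}\label{F-4.7}
\|J_k^{-1}(Y)\|\le\frac1{2\sqrt s}\qquad\mbox{if}\quad0\le Y\le\sigma_k.
\end{align}

The forms $q_k(X,Y):=\tau(X^*J_k^{-1}(Y))$ are monotone metrics \cite{Pe,LR}, that is,
$q_k(T_kX,T_kX)\le q_{k-1}(X,X)$. Indeed,
\[
q_k(X,X)=\max_{y\in\N_k}\bigl\{2\,\mathrm{Re}\,\tau(y^*X)-\tau(\sigma_kyy^*)
-s\tau(\sigma_ky^*y)\bigr\},
\]
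and one replaces $y$ by $\Phi_k(y)$ and uses the Schwarz inequality for $\Phi_k$. For sequences
$\mathbf X=(X_k)_{k=0}^m$ and $\mathbf Y=(Y_k)_{k=0}^m$ with $X_k,Y_k\in\N_k$, define
\[
\mathcal{Q}_s(\mathbf X,\mathbf Y):=q_0(X_0,Y_0)
+\sum_{k=1}^m\bigl[q_k(X_k,Y_k)-q_k(T_kX_{k-1},T_kY_{k-1})\bigr].
\]
Pairing each subtracted term with $q_{k-1}(X_{k-1},Y_{k-1})$ shows that $\mathcal{Q}_s$ is positive
semi-definite. For $\boldsymbol\rho=(\rho_k)$ and $\mathbf u=(u_k)$ we have
\begin{align*}
\mathcal{Q}_s(\mathbf u,\boldsymbol\rho)&=\sum_kq_k(\beta_k,\rho_k),\\
\mathcal{Q}_s(\boldsymbol\rho,\boldsymbol\rho)&=q_0(\rho,\rho)
\le\min\{1,s^{-1}\}\,\tau(\rho\sigma^{-1}\rho)\le\min\{1,s^{-1}\}\,\mu,\\
\mathcal{Q}_s(\mathbf u,\mathbf u)&=\sum_k\mathrm{Re}\,q_k(\beta_k,u_k+v_k)\le\nu s^{-1/2},
\end{align*}
where the last inequality is by \eqref{F-4.7}. Therefore
\[
|\mathcal{Q}_s(\mathbf u,\boldsymbol\rho)|\le\sqrt{\mu\nu}\,\min\{s^{-1/4},s^{-3/4}\}.
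\]

For $x,y>0$ and $|\mathrm{Im}\,z|<1/2$, the beta integral gives
\[
x^{-1/2+iz}y^{-1/2-iz}=\frac{\cosh\pi z}\pi\int_0^\infty\frac{s^{-1/2+iz}}{x+sy}\,ds.
\]
Applying it to left and right multiplication by $\sigma_k$, we find that
\[
\gamma(z)=\frac{\cosh\pi z}\pi\int_0^\infty s^{-1/2+iz}\,
\mathcal{Q}_s(\mathbf u,\boldsymbol\rho)\,ds.
\]
For $|z|\le1/8$ the integrand is bounded by $\sqrt{\mu\nu}\,\min\{s^{-7/8},s^{-9/8}\}$. This proves
\eqref{F-4.6}.

{\it Step 4.}\enspace
We have $\gamma(0)=G$ and $\gamma\ge0$ on $\bR$. The Fourier integral (cf.\ \cite{SBT})
\[
\frac{\log x-\log y}{x-y}=\frac\pi2\int_\bR\frac{x^{-1/2+it}y^{-1/2-it}}{\cosh^2\pi t}\,dt
\]
shows that $g(0)=\frac\pi2\int_\bR\gamma(t)\cosh^{-2}(\pi t)\,dt$. Hence
$\int_{-1/16}^{1/16}|\gamma(t)|\,dt\le C\mu L^3$ by \eqref{F-4.5}. Now \eqref{F-4.6} and Lemma
\ref{L-B.1}\,(ii) give $G\le C\mu L^4$.
\end{proof}

Kosaki's spaces do not form a real interpolation scale (see the introduction of \cite{HJX}), so
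the Marcinkiewicz theorem does not turn Proposition \ref{P-4.2} into an $L^p$-estimate. The
estimate nevertheless holds with the same exponent. Its proof is given in Appendix \ref{Sec-C}.

\begin{proposition}\label{P-4.3}
For $1<p<+\infty$ and $q:=p'$, the quantity in \eqref{F-4.3} satisfies
\[
G\le Cq^4\,\|\sigma^{-1/2q}\rho\sigma^{-1/2q}\|_p\,\|\sigma^{-1/2p}b\sigma^{-1/2p}\|_q.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T-4.1}]
The lower bound in \eqref{F-4.1} is Corollary \ref{C-3.3}. For the upper bound put $p:=\alpha$ and
$q:=\alpha'$.

{\it Step 1.}\enspace
Let $\Phi_1,\dots,\Phi_m$ be a chain on an arbitrary $(\M,\sigma)$. We claim that
\begin{align}\label{F-4.8}
\sum_{k=1}^m\<\Psi_k^\sharp(x),\Psi_k^\sharp(a_k)\>_{\sigma\circ\Psi_k}
\le Cq^4\,|x|_{p,\sigma}\Bigl|\sum_ka_k\Bigr|_{q,\sigma},\qquad x,a_k\in\M_+.
\end{align}
If all the states have bounded invertible densities with respect to finite traces, this is
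Proposition \ref{P-4.3} with $\rho=\sigma^{1/2}x\sigma^{1/2}$ and
$b_k=\sigma^{1/2}a_k\sigma^{1/2}$, by \eqref{F-2.2}.

In general, apply Appendix \ref{Sec-A} separately to each $(\M_k,\sigma\circ\Psi_k)$,
$0\le k\le m$, where $\Psi_0:=\mathrm{id}$. This gives channels $\Theta_{k,j}:\M_k\to\cR_{k,j}$.
Put $\Pi_{k,j}:=\Theta_{k,j}^\sharp\Theta_{k,j}$. The channels
$\Theta_{k-1,j}\Phi_k\Theta_{k,j}^\sharp$ form a chain of the type already treated. Its composite
maps $\Psi_{k,j}$ satisfy
\[
\Psi_{k,j}^\sharp\Theta_{0,j}=\Theta_{k,j}U_{k,j},\qquad
U_{k,j}:=\Phi_k^\sharp\Pi_{k-1,j}\cdots\Phi_1^\sharp\Pi_{0,j}.
\]
Apply \eqref{F-4.8} for this chain to $\Theta_{0,j}(x)$ and $\Theta_{0,j}(a_k)$. The map
$\Theta_{0,j}$ does not increase the norms on the right. The left-hand side is
$\sum_k\<U_{k,j}x,\Pi_{k,j}U_{k,j}a_k\>$. All the maps involved are Hilbert space contractions, and
$\Pi_{k,j}$ tends strongly to the identity. Letting $j\to\infty$ proves \eqref{F-4.8}.

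{\it Step 2.}\enspace
For $\rho=\sigma[x]$ the left-hand side of \eqref{F-4.8} is $\sum_k\rho^{(k)}(a_k)$. Now let
$\rho\in\M_*^+$ with $\|\rho\|_{p,\sigma}<+\infty$, and write
$h_{\rho^{(k)}}=h_\sigma^{1/2q}\xi_kh_\sigma^{1/2q}$ with $\xi_k\in L^p(\M)_+$. The map
$\rho\mapsto\rho^{(k)}$ contracts $\|\cdot\|_{p,\sigma}$. By density, \eqref{F-4.8} gives
\begin{align}\label{F-4.9}
\sum_k\tr(\xi_k\eta_k)\le K\Bigl\|\sum_k\eta_k\Bigr\|_q,\qquad\eta_k\in L^q(\M)_+,
\end{align}
where $K:=Cq^4\|\rho\|_{p,\sigma}$.

We use the duality argument of \cite{Ju}. Consider the self-adjoint $m$-tuples in $L^p(\M)$ that
have a common upper bound $\xi\ge0$ with $\|\xi\|_p\le K$. They form a convex set, which is closed
because $L^p(\M)$ is reflexive. If $(\xi_k)$ were outside it, a self-adjoint tuple $(\eta_k)$ in
$L^q(\M)$ would strictly separate them. The supremum of this functional over the set is finite only
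if all $\eta_k\ge0$, and then it equals $K\|\sum_k\eta_k\|_q$. This contradicts \eqref{F-4.9}. So
such a $\xi$ exists, and $h_\omega:=h_\sigma^{1/2q}\xi h_\sigma^{1/2q}$ defines the required
majorant. For an infinite recovery sequence of either kind, take a weak limit point of the elements
$\xi$ obtained for its initial segments. This proves \eqref{F-4.1}.

{\it Step 3.}\enspace
Suppose that $D_\alpha^*(\rho\|\sigma)<+\infty$, and choose $\beta\in(1,\alpha]$ with
$\beta'=\alpha'+D_\alpha^*(\rho\|\sigma)$. Then
$\|\rho\|_{\beta,\sigma}=\exp(D_\beta^*(\rho\|\sigma)/\beta')\le e$. Hence
$W(\rho\|\sigma)\le eK_\beta$, which gives \eqref{F-4.2}. The upper bound in the last assertion is
\eqref{F-4.2} with $\alpha=2$. The lower bound follows from Theorem \ref{T-3.1} with
$d=\lfloor L/3\rfloor$ if $L\ge3d_0$, and from $W(\rho\|\sigma)\ge1$ otherwise.
\end{proof}

\subsection{The critical moment of the log-likelihood ratio}\label{Sec-4.2}

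Let $\rho,\sigma$ be normal states with $\sigma$ faithful, and let $s(\rho)$ be the support of
$\rho$. On $L^2(\M)s(\rho)$ consider $\Lambda:=-\log\Delta_{\sigma,\rho}$, where
$\Delta_{\sigma,\rho}$ is the relative modular operator. Thus
\begin{align}\label{F-4.10}
e^{it\Lambda}X=h_\sigma^{-it}Xh_\rho^{it},\qquad e^{-\Lambda/2}h_\rho^{1/2}=h_\sigma^{1/2}s(\rho).
\end{align}
Let $P_{\rho,\sigma}$ be the spectral measure of $\Lambda$ in the vector $h_\rho^{1/2}$. Its mean
is $D(\rho\|\sigma)$, and its variance is the relative entropy variance. We say that $\rho$
\emph{commutes} with $\sigma$ if $\rho=\sigma(X\,\cdot\,)$ for a positive $X$ affiliated with the
centralizer of $\sigma$. In that case $P_{\rho,\sigma}$ is the distribution of $\log X$ under
$\rho$. We write $t_+:=\max\{t,0\}$.

\begin{theorem}\label{T-4.4}
\begin{itemize}
\item[\rm(i)] If $\int t_+^s\,dP_{\rho,\sigma}(t)<+\infty$ for some $s>4$, then
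$W(\rho\|\sigma)<+\infty$. If $\rho$ commutes with $\sigma$, then $s=4$ suffices.
\item[\rm(ii)] Let $\ffi:[0,+\infty)\to[0,+\infty)$ be continuous with $\ffi(t)=o(t^4)$ as
$t\to\infty$. There exist a von Neumann algebra $\M$, generated by an increasing sequence of
finite-dimensional subalgebras, and commuting normal states $\rho,\sigma$ on it, with $\sigma$
faithful, such that $\int\ffi(t_+)\,dP_{\rho,\sigma}(t)<+\infty$ and the sequence
$(\rho\circ\cE_k)$ has no majorant.
\end{itemize}
\end{theorem}

\begin{proof}
(i)\enspace
Fix the subalgebras or the chain. Suppose that $j\ge0$ and $0\le\psi\le Ce^{2^j}\sigma$. Put
$\mu:=\psi(1)+32^{-j}$ and take $\alpha'=2^{j+1}$. By \eqref{F-2.1},
\[
\|\psi\|_{\alpha,\sigma}\le\mu\bigl(Ce^{2^j}/\mu\bigr)^{1/\alpha'}\le C\mu.
\]
By \eqref{F-4.1}, the recovery sequence of $\psi$ has a majorant of mass at most
\begin{align}\label{F-4.11}
C\bigl(16^j\psi(1)+2^{-j}\bigr).
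\end{align}
In the commuting case, split $\rho=\sum_{j\ge0}\rho_j$ according to the spectral sets
$\{\log X<1\}$ and $\{2^{j-1}\le\log X<2^j\}$, $j\ge1$. Then $\rho_j\le e^{2^j}\sigma$, and
$\sum_j16^j\rho_j(1)<+\infty$ if the fourth moment is finite. It remains to add the majorants.

In the general case, let $\chi$ be a smooth decreasing function with $\chi=1$ on $(-\infty,0]$ and
$\chi=0$ on $[1,+\infty)$. Then $\chi(u)e^{u/2}=\int k(t)e^{itu}\,dt$ for a Schwartz function $k$.
By \eqref{F-4.10},
\[
Y_\lambda:=\chi(\Lambda-\lambda)h_\rho^{1/2}=h_\sigma^{1/2}x_\lambda,\qquad
x_\lambda:=e^{\lambda/2}\int k(t)e^{-i\lambda t}h_\sigma^{-it}h_\rho^{it}\,dt.
\]
The cocycle $h_\sigma^{-it}h_\rho^{it}$ is a contraction in $\M$, so $x_\lambda\in\M$ and
$\|x_\lambda\|\le Ce^{\lambda/2}$. Put $y_0:=Y_1$ and $y_j:=Y_{2^j}-Y_{2^{j-1}}$ for $j\ge1$, and
let $\rho_j$ have density $y_jy_j^*$. Then $\rho_j\le Ce^{2^j}\sigma$, and for $j\ge1$,
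\[
\rho_j(1)\le P_{\rho,\sigma}([2^{j-1},+\infty))=O(2^{-sj}).
\]
Since $h_\rho^{1/2}=\sum_jy_j$ in $L^2(\M)$, we have $\rho(a)^{1/2}\le\sum_j\rho_j(a)^{1/2}$ for
$a\in\M_+$. By the Cauchy--Schwarz inequality, $\rho\le2\sum_j(j+1)^2\rho_j$. The same combination
of the majorants is a majorant for $\rho$, and its mass is finite by \eqref{F-4.11}. The bound
does not depend on the recovery sequence.

(ii)\enspace
Choose integers $d_j\ge\max\{d_0,2^j\}$, $j\ge1$, such that $\ffi\le2^{-j}d_j^4$ on $[0,4d_j]$. Let
$\M^{(j)},\sigma_j,\rho_j$ and $\M_k^{(j)}$ be given by Theorem \ref{T-3.1} for $d=d_j$. Put
$Z:=\sum_jd_j^{-4}$, $\pi_j:=d_j^{-4}/Z$ and
\[
\M:=\bigoplus_j\M^{(j)},\qquad\sigma:=\bigoplus_j2^{-j}\sigma_j,\qquad
\rho:=\bigoplus_j\pi_j\rho_j.
\]
The likelihood ratio $X$ is central, and $\log X\le3d_j+j\log2\le4d_j$ on the $j$th summand. Hence
$\int\ffi(t_+)\,dP_{\rho,\sigma}\le\sum_j\pi_j2^{-j}d_j^4<+\infty$.

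The algebras
\[
\M^{(1)}\oplus\dots\oplus\M^{(j-1)}\oplus\M_k^{(j)}\oplus\bC1,
\]
listed with $j$ increasing and, for fixed $j$, with $k$ decreasing, form an increasing sequence
that generates $\M$. On $\M^{(j)}$ their generalized conditional expectations are those of Theorem
\ref{T-3.1}. By \eqref{F-3.1}, a majorant would have mass at least $c\pi_jd_j^4=c/Z$ on every
summand, which is impossible.
\end{proof}

\begin{remark}\label{R-4.5}\rm
For commuting pairs, Theorem \ref{T-4.4} identifies $L\log^4L$ as the optimal logarithmic
condition, in place of $L\log^2L$ in \cite{Hu}. For non-commuting pairs we do not know whether the
borderline value $s=4$ suffices.
\end{remark}

\subsection{Tensor powers and state discrimination}\label{Sec-4.3}

We return to the i.i.d.\ setting of \cite{HM}. The assumption on the centralizer below is automatic
when $\M\ne\bC1$ is semifinite. In particular, the theorem covers matrix algebras and a pair of
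biased coins.

\begin{theorem}\label{T-4.6}
Let $\rho\ne\sigma$ be normal states on $\M$ with $D_\alpha^*(\rho\|\sigma)<+\infty$ for some
$\alpha>1$. Assume that $\sigma$ is faithful and that its centralizer is not $\bC1$. Then there are
$c_1,c_2>0$, depending on $\rho$ and $\sigma$, such that
\[
c_1n^4\le W(\rho^{\otimes n}\|\sigma^{\otimes n})\le c_2n^4,\qquad n\ge1.
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{F-4.2} and additivity. As $W\ge1$, it is enough to prove the
lower bound for large $n$. We use a channel that maps the i.i.d.\ pair into the example of Theorem
\ref{T-3.1}.

Write $n=n_1+n_2$ with $n_1,n_2\ge n/3$. There is a $\lambda>0$ such that the following two
statements hold for large $n$. First, there is a projection $Q\in\M^{\overline\otimes n_1}$ with
$\rho^{\otimes n_1}(Q)\ge1/2$ and $t:=\sigma^{\otimes n_1}(Q)\le e^{-\lambda n}$. For this, measure
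on each copy a projection on which $\rho$ and $\sigma$ differ, and use Hoeffding's inequality.
Second, the centralizer of $\sigma^{\otimes n_2}$ contains a partition of unity into projections of
weight at most $e^{-\lambda n}$. For this, take the tensor products of $g$ and $1-g$, where $g$ is
a non-trivial projection in the centralizer of $\sigma$.

Let $\widetilde\M,\tilde\sigma,\tilde\rho,z_0,\tilde a_k$ be given by Theorem \ref{T-3.1} for
$d:=\lfloor\lambda n/5\rfloor$. Below, $k$ runs over the indices with $\tilde a_k\ne0$. We have
$\tilde\sigma(\tilde a_k)\ge2e^{-\lambda n}$ and $\sum_k\tilde\sigma(\tilde a_k)<1$. Grouping the
members of the partition, we find mutually orthogonal projections $g_k$ with
\[
\tfrac12\tilde\sigma(\tilde a_k)\le w_k:=\sigma^{\otimes n_2}(g_k)\le\tilde\sigma(\tilde a_k).
\]
Let $\psi_k:=\tilde\sigma[\tilde a_k]/\tilde\sigma(\tilde a_k)$. Since $t\le\tilde\sigma(z_0)$ and
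$\sum_k\tilde a_k\le1-z_0$, the functional $\tilde\sigma-t\tilde\rho-(1-t)\sum_kw_k\psi_k$ is
positive. Its mass is $(1-t)(1-\sum_kw_k)>0$; let $\psi_*$ be its normalization. Define a channel
$\Phi:\widetilde\M\to\M^{\overline\otimes n}$ by
\[
\Phi(x):=\tilde\rho(x)\,Q\otimes1
+(1-Q)\otimes\Bigl(\sum_k\psi_k(x)g_k+\psi_*(x)\Bigl(1-\sum_kg_k\Bigr)\Bigr).
\]
Then $\sigma^{\otimes n}\circ\Phi=\tilde\sigma$ and $\rho^{\otimes n}\circ\Phi\ge\tilde\rho/2$. The
projections $a_k:=1\otimes g_k$ belong to the centralizer of $\sigma^{\otimes n}$, so
\[
\sigma^{\otimes n}[a_k]\circ\Phi\ge(1-t)w_k\psi_k\ge\tfrac14\tilde\sigma[\tilde a_k].
\]
By \eqref{F-2.2} this means $\Phi^\sharp(a_k)\ge\tilde a_k/4$. For the chain formed by $\Phi$ and
the inclusions of Theorem \ref{T-3.1}, we obtain
\[
\sum_k(\rho^{\otimes n}\circ\Phi\circ\cE_k\circ\Phi^\sharp)(a_k)
\ge\frac18\sum_k\tilde\rho(\cE_k(\tilde a_k))\ge cd^4.
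\]
The assertion follows from \eqref{F-2.3}.
\end{proof}

\begin{remark}\label{R-4.7}\rm
This growth does not affect the strong converse bound. Let $(\rho_n^{(k)})$ be any recovery
sequence of $\rho^{\otimes n}$. Let $a_k\ge0$ be such that $T:=\sum_ka_k$ is a test with
$\sigma^{\otimes n}(T)\le e^{-nr}$. By \eqref{F-2.1} and \eqref{F-4.1}, for every $\alpha>1$,
\[
\sum_k\rho_n^{(k)}(a_k)\le C\alpha'^4
\exp\Bigl(-n\,\frac{\alpha-1}\alpha\bigl\{r-D_\alpha^*(\rho\|\sigma)\bigr\}\Bigr).
\]
So the Hoeffding anti-divergence of \cite{HM,MO} is still a lower bound on the exponent when the
success probabilities are summed over all the recovered states.
\end{remark}

\appendix

\section{Haagerup's reduction theorem}\label{Sec-A}

Let $\sigma$ be a faithful normal state on $\M$. By \cite[Theorem 2.1]{HJX}, there are a von
Neumann algebra $\cR\supseteq\M$, a faithful normal state $\hat\sigma$ on $\cR$ extending
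$\sigma$, and an increasing sequence of finite subalgebras $\cR_j$ with weak*-dense union, such
that $\M$ and all $\cR_j$ are ranges of normal $\hat\sigma$-preserving conditional expectations.
By the construction in \cite[(2.3) and Lemma 2.4]{HJX}, $\hat\sigma|_{\cR_j}$ has a bounded
invertible density with respect to a faithful normal finite trace on $\cR_j$.

These conditional expectations are orthogonal projections for $\<\cdot,\cdot\>_{\hat\sigma}$, and
those onto $\cR_j$ increase strongly to the identity. Let $\Theta_j:\M\to\cR_j$ be the restriction
of the expectation onto $\cR_j$. It is a state-preserving channel, and $\Theta_j^\sharp$ is the
restriction of the expectation onto $\M$. Hence $\Theta_j^\sharp\Theta_j(x)\to x$ in
$|\cdot|_{2,\sigma}$ for every $x\in\M$.

\section{Values of analytic functions at the origin}\label{Sec-B}

The next lemma is a consequence of the classical polynomial inequalities of Markov and Nikolskii.

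\begin{lemma}\label{L-B.1}
Let $r,A>0$ and $L\ge1$. Let $f$ be holomorphic near the disc $|z|\le2r$, with $|f|\le Ae^L$ on
this disc. There is a constant $C_r$, depending only on $r$, such that:
\begin{itemize}
\item[\rm(i)] if $|tf(t)|\le B$ for $t\in[0,r]$, then $|f(0)|\le C_rL^2(A+B)$;
\item[\rm(ii)] $|f(0)|\le C_rL\bigl(A+\int_{-r}^r|f(t)|\,dt\bigr)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P$ be the Taylor polynomial of $f$ of degree $n:=\lceil L/\log2\rceil\le3L$. Then $P(0)=f(0)$.
By Cauchy's estimates, $|f-P|\le Ae^L2^{-n}\le A$ for $|z|\le r$.

(i)\enspace
The polynomial $tP(t)$ is bounded by $B+rA$ on $[0,r]$. By Markov's inequality, its derivative at
$0$, which is $P(0)$, has modulus at most $2(n+1)^2(B+rA)/r$.

(ii)\enspace
The trigonometric polynomial $P(r\cos\theta)\sin\theta$ has degree at most $n+1$. Each of its
$2n+3$ Fourier coefficients has modulus at most $(\pi r)^{-1}\int_{-r}^r|P(t)|\,dt$. Its value at
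$\theta=\pi/2$ is $P(0)$, and the bound follows.
\end{proof}

\section{Proof of Proposition \ref{P-4.3}}\label{Sec-C}

We cut square roots of $\rho$ and $b$ into spectral pieces, and place the pieces in different rows
of a matrix algebra with a non-tracial weight. The weight is chosen so that Proposition
\ref{P-4.2} applies to all rows together. Weighted auxiliary algebras are used in a related way in
the proofs of the operator space Grothendieck inequality in \cite{HaM,RV}. Throughout, note that
$pq=p+q$.

\begin{lemma}\label{L-C.1}
Let $\sigma,\ffi\in\N_0$ be positive and invertible, with $\tau(\ffi)=1$. Then
$y:=\sigma^{1/2q}\ffi^{1/2p}$ is a sum $\sum_{j\in\bZ}y_j$ of elements of $\N_0$, only finitely many
of them non-zero, such that
\[
\sum_je^{jp}\,\tau(y_j^*y_j)\le e^p,\qquad\sum_je^{-jq}\,y_j^*\sigma^{-1}y_j\le Ce^{2q}.
\]
\end{lemma}

\begin{proof}
The operator $\Lambda X:=(X\log\ffi-(\log\sigma)X)/(pq)$ is bounded and self-adjoint on
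$L^2(\N_0,\tau)$. It commutes with left multiplication by $\sigma$, and
\[
y=e^{-p\Lambda/2}\ffi^{1/2},\qquad\sigma^{-1/2}y=e^{q\Lambda/2}1.
\]
Fix a smooth $\chi\ge0$ supported in $(-1,1)$ with $\sum_j\chi(u-j)=1$, and put
$y_j:=\chi(\Lambda-j)y$. The first bound follows from
$\sum_j\chi(u-j)^2e^{-p(u-j)}\le e^p$.

For the second, write $f(u):=\chi(u)e^{qu/2}=\int k(t)e^{itu}\,dt$. Integrating by parts twice gives
$|k(t)|\le Ce^q/(1+t^2)$. The elements $U_t:=e^{it\Lambda}1=\sigma^{-it/(pq)}\ffi^{it/(pq)}$ are
unitaries in $\N_0$, and
\[
X_j:=e^{-jq/2}\sigma^{-1/2}y_j=f(\Lambda-j)1=\int k(t)e^{-ijt}U_t\,dt.
\]
Thus $y_j\in\N_0$. The $X_j$ are the Fourier coefficients of the periodic function
$V(t):=2\pi\sum_{n\in\bZ}k(t+2\pi n)U_{t+2\pi n}$, and $\|V(t)\|\le Ce^q$. Bessel's inequality,
applied to $t\mapsto V(t)\xi$ for each vector $\xi$, gives $\sum_jX_j^*X_j\le Ce^{2q}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P-4.3}]
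By continuity and homogeneity we may assume that $\rho$ and $b$ are invertible and that
\[
\ffi:=(\sigma^{-1/2q}\rho\sigma^{-1/2q})^p,\qquad\psi:=(\sigma^{-1/2p}b\sigma^{-1/2p})^q
\]
have trace one. Put $y:=\sigma^{1/2q}\ffi^{1/2p}$ and $z:=\sigma^{1/2p}\psi^{1/2q}$. Then
$\rho=yy^*$, $b=zz^*$ and $b_k=zc_kz^*$ with $c_k\ge0$ and $\sum_kc_k=1$. Decompose $y=\sum_jy_j$ by
Lemma \ref{L-C.1}, and $z=\sum_jz_j$ by the same lemma with $p$ and $q$ exchanged.

{\it Step 1.}\enspace
On the algebraic tensor product $\N_0\odot\N_0$ define a sesquilinear form by
\[
[x\otimes w,\tilde x\otimes\tilde w]:=\sum_k\tau\bigl(\sigma_k^{-1/2}T_{[k]}(\tilde xx^*)
\sigma_k^{-1/2}\,T_{[k]}(w^*c_k\tilde w)\bigr).
\]
It is positive semi-definite. Indeed, for $t=\sum_jx_j\otimes w_j$, the $k$th term of $[t,t]$ is
the trace of the product of the block matrices
$(\sigma_k^{-1/2}T_{[k]}(x_ix_j^*)\sigma_k^{-1/2})_{ij}$ and $(T_{[k]}(w_i^*c_kw_j))_{ij}$. Both are
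positive by complete positivity. We have $G=[y\otimes z^*,y\otimes z^*]$ and
$y\otimes z^*=\sum_{r\in\bZ}t_r$, where $t_r:=\sum_jy_j\otimes z_{j+r}^*$. Hence
\begin{align}\label{F-C.1}
G^{1/2}\le\sum_{r\in\bZ}G_r^{1/2},\qquad G_r:=[t_r,t_r].
\end{align}

{\it Step 2.}\enspace
Fix $r$, and let $J:=\{j:y_j\ne0\}$. Tensor every $\N_k$ with the algebra of $J\times J$ matrices,
and every $T_k$ with the identity. Consider the columns
\[
Y:=(e^{jp/2}y_j)_{j\in J},\qquad Z:=(e^{jq/2}z_{j+r})_{j\in J},
\]
and put
\[
\tilde\sigma:=\sigma\otimes\mathrm{diag}(e^{jpq})_{j\in J},\qquad
\tilde\rho:=YY^*,\qquad\tilde b_k:=Zc_kZ^*.
\]
Since $pq=p+q$, the scalar weights cancel in \eqref{F-4.3}, and its value for these data is exactly
$G_r$. Lemma \ref{L-C.1} bounds $Y^*\tilde\sigma^{-1}Y$, $Z^*\tilde\sigma^{-1}Z$ and the traces of
$Y^*Y$ and $Z^*Z$. With $\tilde b:=\sum_k\tilde b_k=ZZ^*$, it gives
\[
\tilde\rho\le Ce^{2q}\tilde\sigma,\qquad\tilde b\le Ce^{(r+2)p}\tilde\sigma,\qquad
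\tau(\tilde\rho)\le e^p,\qquad\tau(\tilde b)\le e^{(1-r)q}.
\]
Proposition \ref{P-4.2} now yields
\begin{align}\label{F-C.2}
G_r\le Ce^{(3-r)q},\qquad G_r\le Ce^{(3+r)p}\bigl((|r|+3)pq\bigr)^4.
\end{align}

{\it Step 3.}\enspace
If $p\le2$, use the first bound in \eqref{F-C.2} for $r\ge3$ and the second for $r\le2$. Then
\[
\sum_rG_r^{1/2}\le C+Cq^2\sum_{r\le2}e^{(3+r)p/2}(|r|+3)^2\le Cq^2.
\]
If $p\ge2$, then $q\le2$. Use the first bound for $r\ge-3$ and the second for $r\le-4$. Then
\[
\sum_rG_r^{1/2}\le C+C\sum_{n\ge1}p^2e^{-np/2}(n+6)^2\le C.
\]
In both cases \eqref{F-C.1} gives $G\le Cq^4$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC}
L. Accardi and C. Cecchini, Conditional expectations in von Neumann algebras and a theorem of
Takesaki, \emph{J. Funct. Anal.} {\bf45} (1982), 245--273.

\bibitem{AL}
L. Accardi and R. Longo, Martingale convergence of generalized conditional expectations,
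\emph{J. Funct. Anal.} {\bf118} (1993), 119--130.

\bibitem{AD}
C. Anantharaman-Delaroche, On ergodic theorems for free group actions on noncommutative spaces,
\emph{Probab. Theory Related Fields} {\bf135} (2006), 520--546.

\bibitem{BST}
M. Berta, V. B. Scholz and M. Tomamichel, R\'enyi divergences as weighted non-commutative
vector-valued $L_p$-spaces, \emph{Ann. Henri Poincar\'e} {\bf19} (2018), 1843--1867.

\bibitem{HJX}
U. Haagerup, M. Junge and Q. Xu, A reduction method for noncommutative $L_p$-spaces and
applications, \emph{Trans. Amer. Math. Soc.} {\bf362} (2010), 2125--2165.

\bibitem{HaM}
U. Haagerup and M. Musat, The Effros--Ruan conjecture for bilinear forms on $C^*$-algebras,
\emph{Invent. Math.} {\bf174} (2008), 139--163.

\bibitem{Hi}
F. Hiai, \emph{Quantum $f$-Divergences in von Neumann Algebras}, Springer, 2021.

\bibitem{HM}
F. Hiai and M. Mosonyi, Quantum R\'enyi divergences and the strong converse exponent of state
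discrimination in operator algebras, arXiv:2110.07320.

\bibitem{HT1}
F. Hiai and M. Tsukada, Strong martingale convergence of generalized conditional expectations on
von Neumann algebras, \emph{Trans. Amer. Math. Soc.} {\bf282} (1984), 791--798.

\bibitem{HT2}
F. Hiai and M. Tsukada, Generalized conditional expectations and martingales in noncommutative
$L^p$-spaces, \emph{J. Operator Theory} {\bf18} (1987), 265--288.

\bibitem{Hu}
Y. Hu, Noncommutative extrapolation theorems and applications, \emph{Illinois J. Math.} {\bf53}
(2009), 463--482.

\bibitem{Je}
A. Jen\v cov\'a, R\'enyi relative entropies and noncommutative $L_p$-spaces,
\emph{Ann. Henri Poincar\'e} {\bf19} (2018), 2513--2542.

\bibitem{Ju}
M. Junge, Doob's inequality for non-commutative martingales, \emph{J. Reine Angew. Math.}
{\bf549} (2002), 149--190.

\bibitem{JL}
M. Junge and N. LaRacuente, Strong converse rate for asymptotic hypothesis testing in type III,
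arXiv:2507.07989.

\bibitem{JX}
M. Junge and Q. Xu, On the best constants in some non-commutative martingale inequalities,
\emph{Bull. London Math. Soc.} {\bf37} (2005), 243--253.

\bibitem{Ko}
H. Kosaki, Applications of the complex interpolation method to a von Neumann algebra:
non-commutative $L^p$-spaces, \emph{J. Funct. Anal.} {\bf56} (1984), 29--78.

\bibitem{KP}
S. Kwapie\'n and A. Pe\l czy\'nski, The main triangle projection in matrix spaces and its
applications, \emph{Studia Math.} {\bf34} (1970), 43--68.

\bibitem{LR}
A. Lesniewski and M. B. Ruskai, Monotone Riemannian metrics and relative entropy on noncommutative
probability spaces, \emph{J. Math. Phys.} {\bf40} (1999), 5702--5724.

\bibitem{MO}
M. Mosonyi and T. Ogawa, Quantum hypothesis testing and the operational interpretation of the
quantum R\'enyi relative entropies, \emph{Comm. Math. Phys.} {\bf334} (2015), 1617--1648.

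\bibitem{Pe}
D. Petz, Monotone metrics on matrix spaces, \emph{Linear Algebra Appl.} {\bf244} (1996), 81--96.

\bibitem{RV}
O. Regev and T. Vidick, Elementary proofs of Grothendieck theorems for completely bounded norms,
\emph{J. Operator Theory} {\bf71} (2014), 491--506.

\bibitem{SBT}
D. Sutter, M. Berta and M. Tomamichel, Multivariate trace inequalities,
\emph{Comm. Math. Phys.} {\bf352} (2017), 37--58.

\bibitem{Ta}
M. Takesaki, Conditional expectations in von Neumann algebras, \emph{J. Funct. Anal.} {\bf9}
(1972), 306--321.

\bibitem{XWWL}
S. Xie, T. Wang, B. Wu and Z. Li, A tale of two geometries: adaptive optimizers and non-Euclidean
descent, arXiv:2511.20584.

\bibitem{YKL}
H. P. Yuen, R. S. Kennedy and M. Lax, Optimum testing of multiple hypotheses in quantum detection
theory, \emph{IEEE Trans. Inform. Theory} {\bf21} (1975), 125--134.

\end{thebibliography}

\end{document}
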